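# Long Steps Make Stein Variational Gradient Descent Faster than 1/T and More Accurate than Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein Variational Gradient Descent (SVGD) approximates a target distribution by $N$ deterministically interacting particles. In squared kernelized Stein discrepancy (KSD), the best general guarantees are $\mathcal O(1/T)$ after $T$ mean-field iterations and $\mathcal O(1/N)$ after $N^2$ finite-particle iterations. We improve both by changing only the stepsizes. For the Gaussian kernel and a potential with bounded, Lipschitz Hessian, Mean-Field SVGD attains the rate $T^{-8/7+\sigma}$ for every $\sigma>0$. If the score also grows polynomially, Finite-Particle SVGD reaches $1/N$ in $\mathcal O(N^{7/8+\sigma})$ expected iterations, and reaches $N^{-4/3+\sigma}$ in $\mathcal O(N^{7/6})$. The latter error is polynomially smaller than that of $N$ independent samples from the target. It is attained by a single iterate, without noise, momentum or convexity. For general kernels, we obtain $\mathcal O(1/N)$ in $\mathcal O(N)$ expected iterations under assumptions for which only $\mathcal O(N^{-2/3})$ was known.

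## 1 Introduction

SVGD (Liu & Wang, 2016) samples from an unnormalized density by moving particles along a kernel vector field. The norm of this field is the KSD between the particles and the target, so the KSD is the usual measure of convergence. The theory has a mean-field part, where a probability measure is transported, and a finite-particle part, which concerns the algorithm that is actually run.

In the mean-field regime, successive works have weakened the assumptions behind an $\mathcal O(1/T)$ bound on the squared KSD. The latest is Liu, Ghosh, Lu & Nowicki (2027), cited below as Liu et al. (2027), who ask whether their bound is tight.

**Q1:** *Can stepsizes alone take Mean-Field SVGD beyond the $1/T$ rate, with no functional inequality for the target?*

In the finite-particle regime, Banerjee et al. (2025) proved an $\mathcal O(1/N)$ bound. They suggested that it is optimal, since independent samples have the same error. Liu et al. (2027, Theorem 3) extended it to Gaussian targets and reached it in $N^2$ iterations.

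**Q2:** *Can deterministic Finite-Particle SVGD be more accurate than this while using fewer iterations?*

### 1.1 Our Contributions

We answer both questions positively for the Gaussian kernel and sufficiently smooth targets. Below, $\sigma>0$ is arbitrary.

1. For Q1, Theorem 1 gives the rate $T^{-8/7+\sigma}$ when the potential has a bounded, Lipschitz Hessian.
2. For Q2, our main result, Theorem 2, gives squared KSD $N^{-4/3+\sigma}$ in $\mathcal O(N^{7/6})$ expected iterations. It also reaches $1/N$ in $\mathcal O(N^{7/8+\sigma})$ expected iterations. These exponents do not depend on the dimension.
3. Theorem 3 covers every kernel and potential allowed in Theorems 3 and 4 of Liu et al. (2027), and gives $\mathcal O(1/N)$ in $\mathcal O(N)$ expected iterations. It answers their question of whether this rate holds without their Assumption 2.4.

### 1.2 Related Work

**SVGD in discrete time.** Mean-field $\mathcal O(1/T)$ bounds are due to Korba et al. (2020), Salim et al. (2022), Sun et al. (2023) and Liu et al. (2027). Shi & Mackey (2023) gave the first finite-particle rate. Banerjee et al. (2025) introduced the comparison of the joint particle law with the product of targets. Our volume argument is a pathwise form of their idea. Like Liu et al. (2027), we need injectivity only on the configurations that the algorithm visits. The second variation of the KL divergence used here appears in Detommaso et al. (2018) and Korba et al. (2020).

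**Variants of SVGD and quantization.** Recent finite-particle results treat regularized SVGD (He et al., 2026) and added Langevin noise (Banerjee & Kim, 2026). Stein & Li (2026) add momentum. Xu et al. (2022) observed numerically that SVGD can outperform independent samples. Guarantees of that kind are known for other constructions, such as kernel thinning (Dwivedi & Mackey, 2021) and stationary MMD points (Chen et al., 2025).

**Acceleration by stepsizes.** Our ordering of Chebyshev steps is that of Lebedev & Finogenov (1971), reversed and concatenated as in Agarwal et al. (2021). For nonconvex functions with Lipschitz Hessian, Carmon et al. (2017) obtained the complexity $\tilde{\mathcal O}(\varepsilon^{-7/4})$ from gradients alone. He & Jiang (2026) and Liu, Zeng & Zhang (2026) obtained this exponent for plain gradient descent. The latter also choose the length of a Chebyshev schedule from the current gradient norm.

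Thus the schedule and the exponent $7/4$ are known in Euclidean optimization. Those theorems do not apply to SVGD, whose transport maps do not commute and whose linearization is not symmetric. Our main new observation is that long steps also lower the finite-particle error.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\nabla f$ for the Jacobian of a vector field. The symbol $\|\cdot\|$ denotes a Hilbert or operator norm, and $\|\cdot\|_1$ the trace norm. Positive constants $c,C$ may depend on $d$, on the constants in the assumptions, and on the parameter $\gamma$ below. They never depend on $N$, the target accuracy or the initial law.

**Objective.** The target $\mathsf Q$ on $\mathbb R^d$ has density $q\propto e^{-V}$. Set $w=1+|\nabla V|$. All measures $\mu$ below are probability measures with $\int w\,d\mu<\infty$.

**Kernelized Stein discrepancy.** Let $\mathcal H$ be the $d$-fold product of the reproducing kernel Hilbert space of $K$. Put $K_x=K(\cdot,x)$ and $\xi(x)=K_x\nabla V(x)-\nabla_2K(\cdot,x)$, so that $\langle \xi(x),h\rangle=\nabla V(x)\cdot h(x)-\operatorname{div}h(x)$. Define
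$$g[\mu]=\int\xi\,d\mu,\qquad \mathsf{KSD}(\mu)=\|g[\mu]\|.$$
An SVGD step of size $\eta$ replaces $\mu$ by $(I-\eta g[\mu])_\#\mu$.

**Cost and linearization.** For $u\in\mathcal H$ with $\sup_x\|\nabla u(x)\|\le1/2$, define the *cost*
$$\mathcal E(\mu,u)=\int\big[V(x-u(x))-V(x)-\log\det(I-\nabla u(x))\big]d\mu(x).$$
If $\mathsf{KL}(\mu\|\mathsf Q)<\infty$, a change of variables gives
$$\mathsf{KL}((I-u)_\#\mu\|\mathsf Q)=\mathsf{KL}(\mu\|\mathsf Q)+\mathcal E(\mu,u).\tag{1}$$
The cost remains meaningful for empirical measures. For the Gaussian kernel, we also use the following operators on $\mathcal H$, of which the second is self-adjoint:
$$A[\mu]f=\int D\xi(x)f(x)\,d\mu(x),\qquad \langle h,H[\mu]f\rangle=\int\big[h^\top\nabla^2V f+\operatorname{Tr}(\nabla h\nabla f)\big]d\mu .$$

**Chebyshev schedule.** For $m$ a power of two and $\alpha\in(0,\pi)$, define lists of angles, called *blocks*, by
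$$\Lambda(1,\alpha)=(\alpha),\qquad \Lambda(2m,\alpha)=\Lambda(m,\pi-\alpha/2)\ \text{ followed by }\ \Lambda(m,\alpha/2).$$
For a power of two $n\ge2$, let $\phi_1,\dots,\phi_{n-1}$ be the concatenation of $\Lambda(m,\pi/2)$ for $m=1,2,4,\dots,n/2$. The schedule with scale $\ell$ is
$$\eta_s=\frac1{\ell\sin^2(\phi_s/2)},\qquad s=1,\dots,n-1.\tag{2}$$

**Quoted facts.** If $\|\nabla^2V\|\le\beta$, Lemmas 9 and 10 of Liu et al. (2027) give
$$\log\mathbb E_{\mathsf Q}e^{\lambda|\nabla V|}\le C(1+\lambda^2)\quad(\lambda\ge0),\qquad \mathbb E_{\mathsf P}|\nabla V|\le\sqrt{d\beta}+\sqrt{2\beta\,\mathsf{KL}(\mathsf P\|\mathsf Q)}.\tag{3}$$
We also use the Donsker–Varadhan inequality $\mathbb E_{\mathsf P}Z\le\mathsf{KL}(\mathsf P\|\mathsf R)+\log\mathbb E_{\mathsf R}e^Z$ for $Z\ge0$.

## 3 Stein Variational Gradient Descent with Long Steps

### 3.1 Mean-Field SVGD

Algorithm 1 groups ordinary SVGD steps into rounds. Its parameters are $\gamma\in(0,1/4)$, $L=\beta+1$, and two small constants $c_0,\kappa_0\le1/8$. Every SVGD step counts as one iteration.

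> **Algorithm 1 (Mean-Field SVGD with long steps).** Start from $\mu=\mathsf P_1$, with target accuracy $\varepsilon$. While $\kappa=\mathsf{KSD}(\mu)>\varepsilon$, perform one round.
>
> - **Short round, if $\kappa>\kappa_0$.** Take one step whose size is the largest power of two not exceeding $c_0/(1+\kappa)$.
> - **Long round, if $\kappa\le\kappa_0$.** Let $n$ be the smallest power of two with $n\ge2(\kappa_0/\kappa)^\gamma$. Choose any $\ell\in[2L,4L]$ and take the steps (2) in order. If the KSD exceeds $4\kappa$ after some step, end the round there and call it *aborted*. Otherwise call it *complete*.

No step is ever undone.

**Assumption 1.**

1. $V\in C^2$, $\|\nabla^2V\|\le\beta$, and $\nabla^2V$ is Lipschitz.
2. $K(x,y)=\exp(-|x-y|^2/2)$.

**Discussion of Assumption 1.** Any other fixed bandwidth reduces to this one by rescaling. We require more smoothness than Liu et al. (2027), but no convexity and no transport or log-Sobolev inequality.

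**Convergence rates.**

**Theorem 1.** *Under Assumption 1, for every $\gamma\in(0,1/4)$ there are $c_0,\kappa_0,C$ with the following property. If $\mathsf{KL}(\mathsf P_1\|\mathsf Q)<\infty$ and $\varepsilon\in(0,1]$, then Algorithm 1 stops, with $\mathsf{KSD}\le\varepsilon$, after*
$$T\le C\big(1+\mathsf{KL}(\mathsf P_1\|\mathsf Q)\big)\,\varepsilon^{-(2-\gamma)}\quad\text{iterations.}$$

The stepsizes do not depend on $\varepsilon$. Hence the best of the first $T$ iterates has squared KSD $\mathcal O(T^{-2/(2-\gamma)})$, and the exponent tends to $8/7$ as $\gamma\uparrow1/4$.

**Proofs.** See Appendix B.

### 3.2 Finite-Particle SVGD

For $\vec x\in(\mathbb R^d)^N$ with empirical measure $\mu_{\vec x}$, an SVGD step is the map
$$F_\eta(\vec x)_i=x_i-\eta\,g[\mu_{\vec x}](x_i).$$

> **Algorithm 2 (Finite-Particle SVGD with long steps).** Run Algorithm 1 on the empirical measure of $\vec x(1)$. In each long round, take the smallest $\ell\in\{2L(1+k/N):0\le k\le N\}$ that maximizes $\min_s\operatorname{dist}(1/\eta_s,\operatorname{spec}H[\mu])$, where $\mu$ is the measure at the start of the round.

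The only randomness is the initialization $\vec x(1)\sim\vec{\mathsf P}_1$. Throughout, we suppose that
$$\mathcal K=\tfrac1N\mathsf{KL}(\vec{\mathsf P}_1\|\mathsf Q^{\otimes N})<\infty .$$
For independent draws from $\mathsf P_1$, this equals $\mathsf{KL}(\mathsf P_1\|\mathsf Q)$.

**Assumption 2.** Assumption 1 holds, and $|x|\le b\,w(x)^b$ for some $b>0$ and all $x$.

**Discussion of Assumption 2.** It covers Gaussians, finite Gaussian mixtures with a common covariance, and logistic regression posteriors with Gaussian priors. The initial particles need not lie in a sublevel set of the average potential.

**Convergence rates.**

**Theorem 2.** *Under Assumption 2, for every $\gamma\in(0,1/4)$ there are $c_0,\kappa_0,C$ with the following property. Let $\varepsilon\in(0,1]$ satisfy*
$$N\varepsilon^{2-2\gamma}\ge C(1+\log N)^C.\tag{4}$$
*Then Algorithm 2 stops almost surely, its final $N$ particles have $\mathsf{KSD}\le\varepsilon$, and its number of iterations satisfies*
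$$\mathbb E\,T\le C(1+\mathcal K)\,\varepsilon^{-(2-\gamma)}.$$
*If moreover $d\vec{\mathsf P}_1/d\mathsf Q^{\otimes N}\le e^{\mathcal K_\infty N}$, then $T\le C(1+\mathcal K_\infty)\varepsilon^{-(2-\gamma)}$ with probability at least $1-e^{-N}$.*

Taking $\gamma$ close to $1/4$ gives the following comparison for bounded $\mathcal K$ and large $N$.

| Result | Squared KSD | Iterations | Output |
|---|---|---|---|
| Liu et al. (2027, Theorem 3) | $\mathcal O(1/N)$ in expectation | $N^2$ | time average |
| Theorem 2 | $1/N$ | $\mathcal O(N^{7/8+\sigma})$ in expectation | final iterate |
| Theorem 2 | $N^{-4/3+\sigma}$ | $\mathcal O(N^{7/6})$ in expectation | final iterate |

For reference, $N$ independent samples from $\mathsf Q$ have expected squared KSD $(d+\mathbb E_{\mathsf Q}|\nabla V|^2)/N$.

To see where the improvement comes from, consider the joint entropy at KSD level $\kappa$. Small steps of total size $S$ dissipate $NS\kappa^2$, while the interaction contracts volume at a cost of order $S$. These balance at $\kappa^2\approx1/N$. A long round has $S\approx\kappa^{-2\gamma}$, but its long steps undo nearly all of the contraction caused by its short steps. Apart from a small fraction of the dissipation, the cost is then only polylogarithmic, which leads to (4).

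The choice of $\ell$ keeps the update away from singular maps. Once per long round, it requires $\nabla^2V$ at the particles and an eigenvalue problem of size at most $N(d+d^2)$. Our iteration counts do not include this work. We also do not track the dependence on $d$, which enters the power of the logarithm in (4).

Our last result needs no additional smoothness.

**Assumption 3.** $V$ is twice differentiable with $\|\nabla^2V\|\le\beta$. The kernel is $C^2$, and $\|K_x\|$, $\|\nabla_2K(\cdot,x)\|$ and $\|\nabla_2^2K(x,y)\|_{\rm F}$ are uniformly bounded.

These are Assumptions 2.1 and 2.3 of Liu et al. (2027). We drop their Assumptions 2.2(a) and 2.4.

**Theorem 3.** *Under Assumption 3, there are $c_0,C$ with the following property. Let $\hat{\mathsf P}_t$ be the empirical measure at iteration $t$, and let $\eta_t$ be the largest power of two not exceeding $c_0/\int w\,d\hat{\mathsf P}_t$. Let $T$ be the first time with $\sum_{t\le T}\eta_t\ge N$. Then*
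$$\mathbb E\,\mathsf{KSD}^2\!\left(\frac{\sum_{t\le T}\eta_t\hat{\mathsf P}_t}{\sum_{t\le T}\eta_t}\right)\le\frac{C(1+\mathcal K)}N,\qquad \mathbb E\,T\le CN\sqrt{1+\mathcal K}.$$

**Proofs.** See Appendix C.

## 4 Conclusion

For the Gaussian kernel and smooth targets, neither $1/T$ nor $1/N$ is a barrier for SVGD once the stepsizes adapt. We do not claim that the exponents $8/7$ and $4/3$ are optimal. It would be interesting to know whether more smoothness permits longer rounds, and whether $\ell$ can be chosen without second derivatives.

## A General Technical Lemmas

We choose $c_0$ first, in terms of the constants in Lemmas 3 and 10, and choose $\kappa_0$ last. In the appendices, $c$ and $C$ are independent of $\kappa_0$, while $C'$ may depend on it.

### A.1 Lemmas for the Gaussian Kernel

In this subsection, Assumption 1 holds and $\kappa=\mathsf{KSD}(\mu)$. For a finite positive measure $m$, put $[m]=(\iint K\,dm\,dm)^{1/2}$.

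**Lemma 1.** *For $f\in\mathcal H$, we have $|f(x)|\le\|f\|$ and $\|\nabla f(x)\|_{\rm F}\le\|f\|$. For every multi-index $j$,*
$$|\partial^jf(x)|\le C_j\|f\|,\qquad\int|\partial^jf|^2dm\le C_j[m]\|f\|^2 .$$

*Proof.* The pointwise bounds follow from the reproducing property, since $\|K_x\|=1$, the vectors $\partial_{x_i}K_x$ are orthonormal, and $\|\partial_x^jK_x\|$ is constant in $x$. The product $\langle\partial_x^jK_x,\partial_y^jK_y\rangle$ is $K(x,y)$ times a polynomial in $x-y$, so its square is at most $C_jK(x,y)$. Thus $\int\partial_x^jK_x\otimes\partial_x^jK_x\,dm$ has Hilbert–Schmidt norm, and hence operator norm, at most $C_j[m]$. ∎

The next lemma replaces moment bounds along the trajectory.

**Lemma 2.** *For $G\ge1$, let $\mu^G=w\mathbf 1_{\{|\nabla V|>G\}}\mu$. Then $[\mu^G]\le8\kappa+Ce^{-cG^2}$. Consequently $[w\mu]\le C(1+\kappa)$, and for $f,h\in\mathcal H$,*
$$\int w\,(|f|+\|\nabla f\|)(|h|+\|\nabla h\|)\,d\mu\le C(1+\kappa)\|f\|\|h\|.\tag{5}$$

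*Proof.* Let $k(z)=(2/\pi)^{d/4}e^{-|z|^2}$, so that $\int k(z-x)k(z-y)\,dz=K(x,y)$. Then $[m]=\|k*m\|_{L^2}$ and $\kappa=\|\Gamma\|_{L^2}$, where
$$\Gamma(z)=\int k(z-x)\big[\nabla V(x)-2(z-x)\big]d\mu(x).$$
Set $\tilde\beta=\beta+2$ and $\psi(z)=\tilde\beta|z|k(z)\mathbf 1_{\{\tilde\beta|z|>G/4\}}$. Since $\nabla V$ is $\beta$-Lipschitz,
$$|\Gamma-(k*\mu)\nabla V|\le\tfrac G4\,k*\mu+\psi*\mu .$$
On $Z=\{|\nabla V|\ge G/2\}$, this gives $|\nabla V|\,(k*\mu)\le2|\Gamma|+2\psi*\mu$.

Now let $|\nabla V(x)|>G$. If $\tilde\beta|z-x|\le|\nabla V(x)|/2$, then $z\in Z$ and $w(x)\le4|\nabla V(z)|$. Otherwise $w(x)k(z-x)\le4\psi(z-x)$. Hence
$$k*\mu^G\le8|\Gamma|+12\,\psi*\mu .$$
The first claim follows from $\|\psi*\mu\|_{L^2}\le\|\psi\|_{L^2}\le Ce^{-cG^2}$. The second follows from $w\mu\le2\mu+\mu^1$. Lemma 1 and Cauchy–Schwarz then give (5). ∎

**Lemma 3.** *We have $\|H[\mu]\|\le L$ and $\|A[\mu]\|\le C(1+\kappa)$. Let $\|u\|\le1/2$ and $\mu'=(I-u)_\#\mu$. Then $g[\mu']=g[\mu]-\bar Au$ for an operator $\bar A$, and*
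$$\|\bar A-A[\mu]\|+\|A[\mu']-A[\mu]\|\le C(1+\kappa)\|u\|,\qquad\|H[\mu']-H[\mu]\|\le C\|u\|,$$
$$\mathcal E(\mu,u)\le-\langle g[\mu],u\rangle+L\|u\|^2,\qquad\big|\mathcal E(\mu,u)+\langle g[\mu],u\rangle-\tfrac12\langle u,H[\mu]u\rangle\big|\le C\|u\|^3 .$$

*Proof.* For $v\in\mathbb R^d$,
$$\langle D\xi(x)v,h\rangle=h^\top\nabla^2V\,v+\nabla V\cdot(\nabla h)v-v\cdot\nabla\operatorname{div}h.\tag{6}$$
By Lemma 1, $\|D\xi(x)\|\le Cw(x)$ and $\|D\xi(x)-D\xi(y)\|\le Cw(x)|x-y|$. The bound on $A[\mu]$ follows from (5) and (6).

Take $\bar Af=\int\!\int_0^1D\xi(x-tu(x))f(x)\,dt\,d\mu(x)$. Both $(\bar A-A[\mu])f$ and $(A[\mu']-A[\mu])f$ have norm at most
$$C\int w\,|u|\,\big(|f|+\|\nabla f\|+|u|\,\|f\|\big)d\mu,$$
which (5) controls.

The integrand defining $H$ is bounded by $L\|f\|\|h\|$ and is $C\|f\|\|h\|$-Lipschitz. This gives both claims about $H$. For the cost, expand $V$ to first or second order, and use $-\log\det(I-\nabla u)=\sum_{j\ge1}\operatorname{Tr}((\nabla u)^j)/j$ with $|\operatorname{Tr}((\nabla u)^j)|\le\|u\|^j$ for $j\ge2$. ∎

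The linearization is almost symmetric when the KSD is small.

**Lemma 4.** *If $\kappa\le1$ and $0<\theta<1/2$, then $\|A[\mu]-H[\mu]\|\le C_\theta\kappa^\theta$.*

*Proof.* Let $\|f\|=\|h\|=1$ and $v=(\nabla h)f$. By (6) and Fourier inversion,
$$\langle h,(A[\mu]-H[\mu])f\rangle=\int(\nabla V\cdot v-\operatorname{div}v)\,d\mu=c\int\hat v\cdot\bar\nu\,d\omega,$$
where $\nu(\omega)=\int e^{-i\omega\cdot x}(\nabla V(x)+i\omega)\,d\mu(x)$.

Put $I(t)=\int e^{-t|\omega|^2}|\nu|^2d\omega$, so that $I(1/2)=C\kappa^2$. For $0<t<1/2$, integrating first in $\omega$ gives
$$I(t)\le C_t\iint w(x)w(y)(1+|x-y|^2)e^{-|x-y|^2/(4t)}\,d\mu\,d\mu\le C_t[w\mu]^2\le C_t .$$
Fix $t\in(\theta/2,1/4)$ and write $t=\theta/2+(1-\theta)t_0$, where $t_0\in(0,1/2)$. Hölder's inequality yields $I(t)\le I(1/2)^\theta I(t_0)^{1-\theta}\le C\kappa^{2\theta}$.

Recall that $\|f\|^2=c\int e^{|\omega|^2/2}|\hat f|^2d\omega$. Cauchy–Schwarz in the convolution defining $\hat v$ gives
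$$|\hat v(\omega)|^2\le C(1+|\omega|^2)e^{-|\omega|^2/4}\int e^{|\zeta|^2/2}|\hat h(\zeta)|^2\,e^{|\omega-\zeta|^2/2}|\hat f(\omega-\zeta)|^2d\zeta .$$
Since $t<1/4$, we get $\int e^{t|\omega|^2}|\hat v|^2d\omega\le C$. Hence $|\int\hat v\cdot\bar\nu\,d\omega|\le CI(t)^{1/2}\le C\kappa^\theta$. ∎

### A.2 Lemmas for the Chebyshev Schedule

Let $\ell\ge1$, $S=\sum_{s<n}\eta_s$ and $p_t(\lambda)=\prod_{s\le t}(1-\eta_s\lambda)$. By induction, the block $\mathfrak b=\Lambda(m,\alpha)$ lists the $m$ solutions of $\cos m\phi=\cos\alpha$ in $(0,\pi)$. Its polynomial $\prod_{s\in\mathfrak b}(1-\eta_s\lambda)$ and its total stepsize are therefore
$$p_{\mathfrak b}(\lambda)=\frac{\mathsf T_m(1-2\lambda/\ell)-\cos\alpha}{1-\cos\alpha},\qquad S_{\mathfrak b}=-p_{\mathfrak b}'(0)=\frac{m^2}{\ell\sin^2(\alpha/2)},$$
where $\mathsf T_m$ is the Chebyshev polynomial. Call the block *good* if $\alpha\ge\pi/2$. A good block has $|p_{\mathfrak b}|\le1$ on $[0,\ell]$ and $S_{\mathfrak b}\le2m^2/\ell$.

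**Lemma 5.**

1. *The roots $1/\eta_s$ are the numbers $\ell\sin^2(j\pi/2n)$ for $1\le j<n$, and $S=2(n^2-1)/(3\ell)$.*
2. *Every prefix of the schedule is a concatenation of good blocks, with at most two of each length. Hence $|p_t|\le1$ on $[0,\ell]$.*
3. *On $[0,\ell/2]$, we have $|p_{n-1}(\lambda)|\le\max\{1/2,e^{-S\lambda}\}$.*
4. *If $\lambda\le\ell$ is at distance at least $\rho\in(0,\ell]$ from every root, then*
$$|p_t(\lambda)|\ge\Big(\frac\rho{2\ell}\Big)^{4\log_2n},\qquad\sum_s\frac1{|\lambda-1/\eta_s|}\le\frac2\rho+Cn^2\log n.$$

*Proof.* Part 1 follows by collecting the blocks $\Lambda(m,\pi/2)$. The first half of every block is good. By induction, a proper prefix of a block therefore consists of good blocks of distinct lengths, which proves part 2.

For $\lambda\in[0,\ell]$, write $\lambda=\ell\sin^2(\phi/2)$ with $\phi\in[0,\pi]$. Then $p_{n-1}(\lambda)=\prod_m\cos m\phi=\sin(n\phi)/(n\sin\phi)$, whose modulus is at most $1/2$ for $\pi/n\le\phi\le\pi/2$. For $\phi\le\pi/n$, every factor $1-\eta_s\lambda$ lies in $[0,e^{-\eta_s\lambda}]$. This proves part 3.

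The first bound in part 4 is trivial for $\lambda<0$. Otherwise, given a block, choose $\psi\in[0,\pi]$ with $\cos\psi=\cos m\phi$. The block contains an angle $\phi'$ with $m|\phi-\phi'|=|\psi-\alpha|$, and $|\phi-\phi'|\ge2\rho/\ell$. Thus
$$|p_{\mathfrak b}(\lambda)|\ge\tfrac12|\cos\psi-\cos\alpha|\ge\sin^2\tfrac{\psi-\alpha}2\ge(\rho/2\ell)^2 .$$
A prefix has at most $2\log_2n$ blocks. The last bound holds because consecutive roots are at least $\ell/n^2$ apart. ∎

**Lemma 6.** *Let $H$ be self-adjoint on a Hilbert space, with $0\preceq H\preceq\ell$. Let $A_s$ be bounded operators with $\|A_1-H\|+\sum_s\|A_{s+1}-A_s\|\le\delta$. If $n^2\delta\log n$ is below an absolute constant, then for every $t<n$,*
$$\|(I-\eta_tA_t)\cdots(I-\eta_1A_1)-p_t(H)\|\le Cn^2\delta\log n .$$

*Proof.* By scaling, assume $\ell=1$. Let $A,A'$ be within $\delta$ of $H$, and put $d_m=\|\mathsf T_m(I-2A)-\mathsf T_m(I-2H)\|$. We have $d_1\le2\delta$, and $\mathsf T_{2m}=2\mathsf T_m^2-1$ gives $d_{2m}\le4(1+d_m/2)d_m$. By induction, $d_m\le2m^2\delta\,e^{2m^2\delta/3}\le4m^2\delta$.

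The same identity now gives $\|\mathsf T_m(I-2A)-\mathsf T_m(I-2A')\|\le8m^2\|A-A'\|$. For $\mathfrak b=\Lambda(m,\alpha)$, we conclude that
$$\|p_{\mathfrak b}(A)-p_{\mathfrak b}(A')\|\le4S_{\mathfrak b}\|A-A'\|,\qquad\|p_{\mathfrak b}(A)\|\le(1+4m^2\delta)\frac{1+|\cos\alpha|}{1-\cos\alpha}.\tag{7}$$

For a block in the schedule, let $\Phi_{\mathfrak b}$ be the ordered product of its factors $I-\eta_sA_s$. Let $A_{\mathfrak b}$ be its first operator, and $v_{\mathfrak b}$ the total variation of $A_s$ within it. We show that blocks of length $m$ satisfy
$$\|\Phi_{\mathfrak b}-p_{\mathfrak b}(A_{\mathfrak b})\|\le e_mS_{\mathfrak b}v_{\mathfrak b},\qquad e_m\le8\log_2m.\tag{8}$$
We may take $e_1=0$. Split $\mathfrak b=\Lambda(2m,\alpha)$ into its first half $\mathfrak b'$ and second half $\mathfrak b''$. Then
$$\Phi_{\mathfrak b}-p_{\mathfrak b}(A_{\mathfrak b})=[\Phi_{\mathfrak b''}-p_{\mathfrak b''}(A_{\mathfrak b})]\Phi_{\mathfrak b'}+p_{\mathfrak b''}(A_{\mathfrak b})[\Phi_{\mathfrak b'}-p_{\mathfrak b'}(A_{\mathfrak b})].$$
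Put $z_m=1+(4+2e_m)m^2\delta$. Since $\mathfrak b'$ is good, $\|\Phi_{\mathfrak b'}\|\le z_m$. So the first term has norm at most $z_mS_{\mathfrak b}(e_mv_{\mathfrak b''}+4v_{\mathfrak b})$.

For the second term, $\|p_{\mathfrak b''}(A_{\mathfrak b})\|\le z_m\cot^2(\alpha/4)$ and $S_{\mathfrak b'}=S_{\mathfrak b}\sin^2(\alpha/4)$. So its norm is at most $z_me_mS_{\mathfrak b}v_{\mathfrak b'}$. We may thus take $e_{2m}=z_m(e_m+4)$. Inductively, the product of the $z_m$ is at most $\exp(Cn^2\delta\log n)\le2$, which proves (8).

By (7) and (8), a good block of length $m$ has $\|\Phi_{\mathfrak b}-p_{\mathfrak b}(H)\|\le Cm^2\delta\log n$, while $\|p_{\mathfrak b}(H)\|\le1$. Multiplying over the decomposition in Lemma 5(2) finishes the proof. ∎

### A.3 One Lemma for Adaptive Stepsizes

Define
$$J(\vec x,\eta)=\log\frac{q^{\otimes N}(F_\eta(\vec x))\,|\det DF_\eta(\vec x)|}{q^{\otimes N}(\vec x)} .$$

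**Lemma 7.** *Under Assumption 3, consider a Borel stepsize rule that runs in rounds. Suppose each round has a label that determines its list of stepsizes, and that the countably many labels carry positive weights of total at most one. Suppose each $F_\eta$ is injective on the configurations to which the rule ever applies the stepsize $\eta$.*

*Let $Y_k$ be the sum of $J$ over all steps of the first $k$ rounds, plus the logarithms of the weights of those rounds. Let $\vec y_k$ be the configuration after them. Then, for an initialization drawn from $\mathsf Q^{\otimes N}$ and every Borel $h\ge0$,*
$$\mathbb E_{\mathsf Q^{\otimes N}}\big[\mathbf 1\{\text{at least $k$ rounds occur}\}\,e^{Y_k}h(\vec y_k)\big]\le\int h\,d\mathsf Q^{\otimes N}.$$

*Proof.* Fix a sequence of $k$ labels. On the initial configurations that produce it, $\vec y_k$ is an injective restriction of one fixed differentiable, locally Lipschitz map. By the area formula, these configurations contribute at most $\int h\,d\mathsf Q^{\otimes N}$ times the product of the weights. Sum over the sequences. ∎

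## B Missing Proofs for Mean-Field SVGD

Set $\chi(\kappa)=(\kappa_0/\kappa)^\gamma$ and $\Delta(\kappa)=\chi(\kappa)^2\kappa^2$. The *progress* of a round that starts at KSD $\kappa$ is $\eta\kappa^2$ if it is short and $\Delta(\kappa)$ if it is long. Let $B_k$ be the total progress of the first $k$ rounds.

A short round has progress at least $c_0\kappa_0^2/4$. A long round has at most $4\chi(\kappa)$ steps, and $\kappa>\varepsilon$. Therefore
$$\#\{\text{steps in the first }k\text{ rounds}\}\le C'B_k\,\varepsilon^{-(2-\gamma)}.\tag{9}$$

### B.1 Proof of Theorem 1

By (3), $\int w\,d\mathsf P_1<\infty$, and bounded displacements preserve this property. By (1), the total cost of any initial sequence of rounds is at least $-\mathsf{KL}(\mathsf P_1\|\mathsf Q)$. Lemma 9 below gives $B_k\le C(1+\mathsf{KL}(\mathsf P_1\|\mathsf Q))$ for every $k$. Now apply (9). ∎

### B.2 Theoretical Analysis of Mean-Field SVGD

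Nothing in this subsection requires a density, so it also applies to empirical measures. We write $o(1)$ for a quantity bounded by $C\kappa^{1/4-\gamma}\log^C(1/\kappa)$ with $\kappa\le\kappa_0$, and $o(X)=o(1)X$. Such quantities are uniformly small when $\kappa_0$ is small.

**First ingredient: one long round.** Let the round have $\tau$ steps and iterates $\mu_0,\dots,\mu_\tau$. Write
$$g_s=g[\mu_s],\quad u_s=\eta_sg_{s-1},\quad\kappa=\|g_0\|,\quad\kappa'=\|g_\tau\|,\quad H=H[\mu_0],\quad\delta=\kappa^{1/4+\gamma},$$
and abbreviate $\chi=\chi(\kappa)$, $\Delta=\Delta(\kappa)$. Since $2\chi\le n<4\chi$, and $\|g_s\|\le4\kappa$ for $s<\tau$,
$$\frac{\chi^2}{2L}\le S\le\frac{16\chi^2}{3L},\qquad D:=\sum_{s\le\tau}\|u_s\|\le4S\kappa\le C\delta,\qquad n^2\delta=o(1).\tag{10}$$
In particular, $S\kappa^2$ is comparable to $\Delta$. Lemmas 3 and 4 give $g_s=(I-\eta_sA_s)g_{s-1}$, where
$$\|A_1-H\|+\sum_{s<\tau}\|A_{s+1}-A_s\|\le C\delta,\qquad\max_{s<\tau}\|A[\mu_s]-H\|\le C\delta.\tag{11}$$
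Consequently,
$$g_s=(I-\eta_sH)g_{s-1}+r_s,\qquad\sum_{s\le\tau}\|r_s\|\le CS\delta\kappa=o(\kappa).\tag{12}$$

Define $\lambda_*(\kappa)=1/(12\chi(\kappa)^2)$, so that $1/(24L)\le S\lambda_*(\kappa)\le1/2$. Define $a>0$ by $1-4a=e^{-1/(24L)}$. We call any measure $\mu$ *slow* if
$$\big\|\mathbf 1_{(-\infty,\lambda_*(\mathsf{KSD}(\mu))]}(H[\mu])\,g[\mu]\big\|\ge a\,\mathsf{KSD}(\mu).$$
Measures with zero KSD count as slow.

**Lemma 8.** *For small enough $\kappa_0$, a long round has the following properties.*

1. *Its total cost $\sum_s\mathcal E(\mu_{s-1},u_s)$ is at most $o(\Delta)$.*
2. *If $\mu_0$ is slow and the round is complete, its total cost is at most $-c\Delta$.*
3. *The measure $\mu_\tau$ is slow if the round is aborted. It is also slow if $\mu_0$ is not slow and $\kappa'>(1-a)\kappa$.*

*Proof.* Let $\Pi_+=\mathbf 1_{[0,\infty)}(H)$ and $\Pi_-=I-\Pi_+$.

*Step 1: the negative part has small variation.* Let $\Pi$ be the spectral projection of $H$ onto a band $[-2t,-t)$. By (12),
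$$t\eta_s\|\Pi g_{s-1}\|\le\|\Pi g_s\|-\|\Pi g_{s-1}\|+\|r_s\| .$$
Summing gives $\sum_{s<\tau}\eta_s\|H\Pi g_{s-1}\|\le C\kappa$. The same bound is immediate for the band $[-1/S,0)$. At most $C\log n$ such bands cover $[-L,0)$, so
$$\sum_{s<\tau}\|\Pi_-(g_s-g_{s-1})\|\le C\kappa\log n.\tag{13}$$

*Step 2: the nonnegative part follows the polynomial.* Put $y_s=\Pi_+(A_s-H)\Pi_-g_{s-1}$. On $\operatorname{Ran}\Pi_+\oplus\mathbb R$, define
$$\hat A_s(v,t)=(\Pi_+A_sv+ty_s/\kappa,\,0),\qquad\hat H(v,t)=(Hv,0).$$
Then $(\Pi_+g_s,\kappa)=(I-\eta_s\hat A_s)(\Pi_+g_{s-1},\kappa)$. Extend $\hat A_s$ constantly beyond $\tau$. By (11) and (13), Lemma 6 applies with $C\delta\log n$ in place of $\delta$. It gives
$$\|\Pi_+g_s-p_s(H)\Pi_+g_0\|=o(\kappa)\qquad(s\le\tau).\tag{14}$$

*Step 3: the cost.* Let $U=\sum_su_s$ and $R=\sum_sr_s$, so that $HU=g_0-g_\tau+R$. Note that $D^3=o(\Delta)$. By Lemma 3 and (12), the total cost equals
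$$-\langle g_0,U\rangle+\tfrac12\langle U,HU\rangle+o(\Delta)=-\tfrac12\langle g_0+g_\tau,U\rangle+o(\Delta).$$
Put $M=16/a$ and $\lambda_*=\lambda_*(\kappa)$. We split $\langle g_0+g_\tau,U\rangle$ over three spectral ranges of $H$. In each case, all vectors are projected onto the range in question.

- On $(\lambda_*,L]$, we have $\|H^{-1}\|\le CS$. By (14), the contribution is $\langle g_0,H^{-1}(I-p_\tau(H)^2)g_0\rangle+o(\Delta)\ge-o(\Delta)$.
- On $[-M/S,\lambda_*]$, every product of consecutive factors $1-\eta_s\lambda$ lies in $[1/2,e^M]$. So (12) gives $g_s=p_s(H)g_0+o(\kappa)$ there. The contribution is at least $\frac12(\sum_{s\le\tau}\eta_s)\|g_0^{\rm mid}\|^2-o(\Delta)$.
- On $[-L,-M/S)$, use the norm $\|v\|_*=\||H|^{-1/2}v\|\le\sqrt S\|v\|$. Put $x=\|g_\tau\|_*$, $y=\|g_0\|_*$ and $e=\sqrt S\sum_s\|r_s\|$. The contribution is at least $(x+y)(x-y-e)$, and (12) gives $x\ge y-e$. This product is either nonnegative or at least $-2e(2y+e)=-o(\Delta)$.

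This proves part 1.

In a complete round, (12) on the lowest range gives
$$4\kappa\ge\prod_s(1+\eta_sM/S)\,\Big(\|g_0^{\rm low}\|-\sum_s\|r_s\|\Big).$$
The product is at least $M$, so $\|g_0^{\rm low}\|\le a\kappa/4+o(\kappa)$. If $\mu_0$ is slow, it follows that $\|g_0^{\rm mid}\|\ge a\kappa/2$. The middle range then gives part 2.

*Step 4: slowness at the end.* If the round is aborted, (14) gives $\|\Pi_+g_\tau\|\le\kappa'/2$. If it is complete, $\mu_0$ is not slow and $\kappa'>(1-a)\kappa$, then (14) and Lemma 5(3) give
$$\|\Pi_+g_\tau\|\le(1-4a)\kappa+a\kappa+o(\kappa)\le(1-2a+o(1))\kappa'.$$
In both cases, $\|\Pi_-g_\tau\|\ge(2a-o(1))\kappa'$ and $\kappa'\ge\kappa/2$.

Let $H'=H[\mu_\tau]$ and $\Pi'=\mathbf 1_{(\lambda_*(\kappa'),\infty)}(H')$. The identity
$$\Pi'\Pi_-=\int_0^\infty e^{-tH'}\Pi'(H'-H)\Pi_-e^{tH}\,dt$$
yields the Davis–Kahan bound $\|\Pi'\Pi_-\|\le CD/\lambda_*(\kappa')\le CSD=o(1)$. Therefore
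$$\|(I-\Pi')g_\tau\|\ge\|\Pi_-g_\tau\|-\|\Pi_-\Pi'\|\kappa'\ge a\kappa',$$
which is part 3. ∎

**Second ingredient: amortization.** A single long round need not have negative cost. A bounded correction accounts for such rounds.

**Lemma 9.** *There is $c_*>0$, independent of $\kappa_0$, such that for small enough $\kappa_0$ the total cost of the first $k$ rounds is at most $1-c_*B_k$.*

*Proof.* For a small constant $c_1$, let $\Psi(\mu)=\pm c_1\Delta(\min\{\mathsf{KSD}(\mu),4\kappa_0\})$, with the minus sign exactly when $\mu$ is slow. Then $|\Psi|\le16c_1\kappa_0^2\le1/2$. It suffices to show that, in each round, the cost plus the change in $\Psi$ is at most $-c_*$ times the progress.

In a short round, Lemma 3 bounds the cost by $-\eta\kappa^2/2$, provided $c_0\le1/(2L)$. The change in $\Psi$ is at most $32c_1\kappa_0^2\le\eta\kappa^2/4$, provided $c_1\le c_0/512$.

In a long round, Lemma 8 leaves four cases.

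- The start is slow and the round is complete. The cost is at most $-c\Delta$, and $\Psi$ rises by at most $17c_1\Delta$.
- The start is slow and the round is aborted. The end is slow, so $\Psi$ falls by at least $c_1(\Delta(4\kappa)-\Delta(\kappa))\ge7c_1\Delta$.
- The start is not slow and the end is slow. Then $\Psi$ falls by at least $c_1\Delta$.
- Neither is slow. Then $\kappa'\le(1-a)\kappa$, so $\Psi$ falls by at least $ac_1\Delta$.

In the last three cases, the cost is at most $o(\Delta)$. Choose $c_1$ small, and then $\kappa_0$ small. ∎

## C Missing Proofs for Finite-Particle SVGD

### C.1 Proof of Theorem 2

Condition (4), with a large constant, forces $N$ to be large and $\varepsilon\ge1/N$. Label a short round by its stepsize $\eta$, with weight $\eta/2$. Label a long round by $(n,\ell,\tau)$. Since $\tau<n\le4N^{1/4}\le N$, there are at most $2N^3$ such labels, and we give each the weight $1/(4N^3)$. The weights sum to at most one. By Lemmas 10 and 11 below, Lemma 7 applies.

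Define the *loss* of a round as
$$\log2-\log(\text{weight})-\sum_s\log|\det(I-\eta_s\tilde A_s)|,$$
where $\tilde A_s$ is the operator of Lemma 10 at step $s$. We claim that the loss is at most $c_*N/2$ times the progress.

By Lemma 11, a short round loses at most $C\sqrt N(1+\kappa)$. Its progress is at least $c\kappa_0^2(1+\kappa)$, so the claim holds for large $N$.

A long round loses at most
$$C(\log N)^C+\frac{CN\Delta}{\log(1/\kappa_0)}.$$
The second term is at most $c_*N\Delta/4$ once $\kappa_0$ is small. So is the first, by (4), because $\Delta\ge\kappa_0^{2\gamma}\varepsilon^{2-2\gamma}$. This proves the claim.

Combining the claim with (15) below and Lemma 9 gives
$$Y_k\ge\tfrac12c_*NB_k-N+k\log2 .$$
Let $B\in[0,\infty]$ be the total progress of the run. Apply Lemma 7 with $h=1$ and sum over $k\ge1$ to obtain
$$\mathbb E_{\mathsf Q^{\otimes N}}\,e^{c_*NB/2}\le1+e^N\le e^{2N}.$$
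The Donsker–Varadhan inequality gives $\mathbb E_{\vec{\mathsf P}_1}B\le2(\mathcal K+2)/c_*$. Under the density bound, Markov's inequality gives $B\le2(\mathcal K_\infty+3)/c_*$ with probability at least $1-e^{-N}$.

Both bounds on $T$ now follow from (9). In particular, the algorithm stops almost surely, and it stops only when the KSD is at most $\varepsilon$. ∎

### C.2 Proof of Theorem 3

Write $\bar w(\vec x)=\int w\,d\mu_{\vec x}$, and let $\bar w_t$ and $\kappa_t$ be the values of $\bar w$ and the KSD at iteration $t$. We have $\kappa_t\le C\bar w_t$, so displacements are bounded and $\bar w_{t+1}\le\bar w_t+C$. Hence $\sum_t\eta_t=\infty$ and $T<\infty$.

*Injectivity.* Under Assumption 3, $K$ is bounded, and $K$ and $\nabla_2K$ are Lipschitz in each variable (Liu et al., 2027, Lemma 2). For all $\vec x,\vec y$, it follows that
$$\max_i|g[\mu_{\vec x}](x_i)-g[\mu_{\vec y}](y_i)|\le C\bar w(\vec x)\max_i|x_i-y_i|.$$
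So $F_\eta$ is injective on $\{\eta\bar w\le c_0\}$ when $c_0$ is small.

*One step.* On this set, let $u=\eta g[\mu_{\vec x}]$ and $\kappa=\mathsf{KSD}(\mu_{\vec x})$. Then $DF_\eta=\operatorname{diag}(I-\nabla u(x_i))\,(I-X)$, where
$$X_{ij}=\frac\eta N(I-\nabla u(x_i))^{-1}\big[K(x_i,x_j)\nabla^2V(x_j)+\nabla V(x_j)\nabla_2K(x_i,x_j)^\top-\nabla_2^2K(x_i,x_j)\big].$$
We have $\|X_{ij}\|\le C\eta w(x_j)/N$. So $X$ has spectral radius at most $1/2$, and $|\operatorname{Tr}X^j|\le d(C\eta\bar w)^j\le d\,2^{-j}$. Thus $\log\det(I-X)\ge-d$.

The first-order expansion in the proof of Lemma 3 gives $\mathcal E(\mu_{\vec x},u)\le-\eta\kappa^2+C\eta^2\kappa^2$ for these kernels too. Therefore $J\ge N\eta\kappa^2/2-d$.

*The whole run.* Continue the iteration beyond $T$, and treat each step as a round with label $\eta_t$ and weight $\eta_t$. By (3), there is $c_2>0$ with $\mathbb E_{\mathsf Q}e^{c_2w^2}\le C$. For $k\ge0$, set
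$$Z_k=\frac N2\sum_{t\le k}\eta_t\kappa_t^2+c_2N\bar w_{k+1}^2-\sum_{t\le k}\big(d+1+\log(1/\eta_t)\big).$$
Lemma 7 with $h=\exp(c_2\sum_iw(x_i)^2)$ gives $\mathbb E_{\mathsf Q^{\otimes N}}e^{Z_k}\le e^{CN-k}$. Hence $Z=\sup_kZ_k$ satisfies $\mathbb E_{\mathsf Q^{\otimes N}}e^Z\le e^{CN}$.

Let $B=\sum_{t\le T}\eta_t\kappa_t^2$ and $M=\max_{t\le T}\bar w_t$. Since $\eta_t\ge c_0/(2M)$ for $t\le T$, we have $T\le CNM$. For $k\le T$, the last sum in $Z_k$ is therefore at most $CNM\log(2M)$. Average the inequality $Z\ge Z_k$ over $k=T$ and an index $k<T$ with $\bar w_{k+1}=M$. This gives
$$Z\ge\tfrac14NB+\tfrac12c_2NM^2-CNM\log(2M)\ge cN(B+M^2)-CN.$$
By the Donsker–Varadhan inequality, $\mathbb E_{\vec{\mathsf P}_1}[B+M^2]\le C(1+\mathcal K)$. By convexity, the squared KSD of the weighted average is at most $B/N$. Together with $T\le CNM$, this proves both claims. ∎

### C.3 Theoretical Analysis of Finite-Particle SVGD

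Assumption 2 holds in this subsection. Write $\mu=\mu_{\vec x}$, $\kappa=\mathsf{KSD}(\mu)$ and $u=\eta g[\mu]$.

**First ingredient: injectivity of long steps.** The derivative of a long step is far from the identity. We show that it suffices for $1/\eta$ to avoid the spectrum of the linearization.

**Lemma 10.** *There is $C_1$ with the following property. Call $\vec x$ $\eta$-regular if $\|u\|\le1/2$ and*
$$\|(\eta^{-1}I-A[\mu])f\|>C_1(1+\kappa)\|u\|\|f\|\quad\text{for all }f\ne0 .$$
*Then $F_\eta$ is injective on the $\eta$-regular configurations. At each of them,*
$$J(\vec x,\eta)=-N\mathcal E(\mu,u)+\log|\det(I-\eta\tilde A)|,\qquad\tilde Af=\int D\xi\,(I-\nabla u)^{-1}f\,d\mu,\tag{15}$$
*and $\|\tilde A-A[\mu]\|\le C(1+\kappa)\|u\|$.*

*Proof.* Suppose two regular configurations $\vec x,\vec x'$ have the same image. Order them so that their displacement fields satisfy $\|u'\|\le\|u\|$. Put $e=u'-u$ and $v_i=x_i'-x_i$. Then $v_i=e(x_i)+u'(x_i')-u'(x_i)$, so
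$$|v_i|\le2|e(x_i)|,\qquad|v_i-e(x_i)|\le\|\nabla u'(x_i)\|\,|v_i|+C|v_i|^2 .$$
Also $e/\eta=\frac1N\sum_i(\xi(x_i')-\xi(x_i))$. Expanding $\xi$ and using (5), we get
$$\|e/\eta-A[\mu]e\|\le C\int w\,(\|\nabla u'\|\,|e|+|e|^2)\,d\mu\le C_1(1+\kappa)\|u\|\|e\|.$$
Regularity forces $e=0$, and hence $\vec x'=\vec x$.

Next,
$$(DF_\eta\,\vec v)_i=(I-\nabla u(x_i))v_i-\eta\Big[\frac1N\sum_jD\xi(x_j)v_j\Big](x_i).$$
Sylvester's identity gives $\det DF_\eta=\prod_i\det(I-\nabla u(x_i))\cdot\det(I-\eta\tilde A)$, which is (15). The bound on $\tilde A-A[\mu]$ follows from (5). ∎

**Second ingredient: volume contraction over a round.** We keep the determinants of the individual steps and multiply them before estimating. This preserves the cancellation between short and long steps.

**Lemma 11.** *Let $c_0$ and $\kappa_0$ be small enough, $N$ large enough, and $\varepsilon\ge1/N$. Then every step of Algorithm 2 is applied to a configuration that is regular for its stepsize. A short round satisfies $\log|\det(I-\eta\tilde A)|\ge-C\sqrt N$. A long round satisfies*
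$$\sum_{s\le\tau}\log|\det(I-\eta_s\tilde A_s)|\ge-C\log^C(1/\kappa)-\frac{CN\Delta}{\log(1/\kappa)}.$$

*Proof.* If $X$ has finite rank and $\|X\|\le1/2$, Weyl's inequality $\sum_j|\lambda_j(X)|\le\|X\|_1$ gives
$$\log|\det(I-X)|\ge-2\|X\|_1.\tag{16}$$
Since $K\ge0$, keeping only diagonal terms gives
$$\int w^2d\mu\le N[w\mu]^2,\qquad\int_{|\nabla V|>G}w\,d\mu\le N[\mu^G]^2/G.\tag{17}$$

*Short rounds.* Here $\eta(1+\kappa)\le c_0$. For small $c_0$, Lemmas 3 and 10 give regularity and $\eta\|\tilde A\|\le1/2$. By (17) and Lemma 2, $\|\tilde A\|_1\le C\int w\,d\mu\le C\sqrt N(1+\kappa)$. Now apply (16).

For long rounds, we use the notation of Appendix B.2.

*Step 1: low rank.* Take $G=\log(1/\kappa)$. Lemma 2 gives $[\mu_s^G]\le C\kappa$ for $s<\tau$. By Assumption 2, the set $\{|\nabla V|\le G\}$ lies in a ball of radius $CG^b$.

The functions $e^{-|x|^2/2}x^j/\sqrt{j!}$, indexed by multi-indices $j$, form an orthonormal basis of the scalar Gaussian space (Steinwart et al., 2006). Let $\Pi$ project each component onto those with $|j|<m$. Then
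$$\|(I-\Pi)K_x\|^2=e^{-|x|^2}\sum_{i\ge m}\frac{|x|^{2i}}{i!}\le2^{-m}e^{|x|^2}.$$
Choose $m\le CG^C$ so that this is at most $\kappa^4$ on the ball. Then $r=\operatorname{rank}\Pi\le CG^C$.

Each particle contributes an operator of rank at most $d$ to $\tilde A_s$. By (17),
$$\|\tilde A_s(I-\Pi)\|_1\le C\int w\,\|(I-\Pi)K_x\|\,d\mu_{s-1}\le C\kappa+CN\kappa^2/G.\tag{18}$$
By (6) and Lemma 1, the particles with $|\nabla V|>G$ contribute at most $C[\mu_0^G]\le C\kappa$ to $A[\mu_0]$ in operator norm. Thus $\|A[\mu_0](I-\Pi)\|\le C\kappa$, and (11) gives $\|H(I-\Pi)\|\le C\delta$.

So $H$ has at most $r$ eigenvalues of modulus greater than $C\delta$, counted with multiplicity. Call them $\lambda_k$, and let $H_0$ be the spectral truncation of $H$ to them.

*Step 2: the roots avoid the spectrum.* Put $\rho=1/(2rn^2)$. The scales $\ell$ for which some root is within $2\rho$ of some $\lambda_k$ form a set of length at most
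$$r\sum_{j<n}\frac{4\rho}{\sin^2(j\pi/2n)}=\tfrac83r\rho(n^2-1)<2L .$$
Hence some $\ell\in[2L,4L]$ lies outside this set. Rounding it to the grid moves each root by at most $L/N$. This is at most $\rho$, because $rn^2\le C\sqrt N\log^CN$.

The remaining points of the spectrum have modulus at most $C\delta\le1/n^2$, while every root is at least $2/n^2$. The scale chosen by Algorithm 2 therefore satisfies
$$\operatorname{dist}(1/\eta_s,\operatorname{spec}H)\ge\rho\quad\text{for all }s.$$
Since $\delta/\rho=o(1)$, regularity follows from (10) and (11).

*Step 3: determinants.* Let $E_s=\tilde A_s-H_0$, so that $\|E_s\|\le C\delta$. Split $E_s$ over $\operatorname{Ran}\Pi+\operatorname{Ran}H_0$, which has dimension at most $2r$, and its orthogonal complement. By (18),
$$\|E_s\|_1\le Cr\delta+CN\kappa^2/G .$$
Now factor
$$I-\eta_s\tilde A_s=(I-\eta_sH_0)(I-X_s),\qquad X_s=(\eta_s^{-1}I-H_0)^{-1}E_s .$$
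We have $\|X_s\|\le C\delta/\rho\le1/2$. Treating the kernel and the range of $H_0$ separately gives
$$\|X_s\|_1\le\eta_s\|E_s\|_1+C\delta\sum_k|1/\eta_s-\lambda_k|^{-1}.$$
By Lemma 5(4) and (10),
$$\sum_{s\le\tau}\|X_s\|_1\le CS\Big(r\delta+\frac{N\kappa^2}G\Big)+Cr\delta\Big(\frac1\rho+n^2\log n\Big)\le o(1)+\frac{CN\Delta}G .$$
Finally, Lemma 5(4) also gives
$$\sum_{s\le\tau}\log|\det(I-\eta_sH_0)|=\sum_k\log|p_\tau(\lambda_k)|\ge-Cr\log n\,\log(rn)\ge-CG^C .$$
Combining the last two displays with (16) proves the lemma. ∎
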